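# MINIMUM DISCRIMINATION INFORMATION HIDDEN MARKOV MODELING WITHOUT A COMPACTNESS ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum discrimination information (MDI) algorithm of Ephraim, Dembo and Rabiner fits an $M$ state, zero mean, Gaussian autoregressive (AR) hidden Markov model to covariance measurements which have positive definite extensions. Its convergence theorem assumes that the generated parameters stay in a compact set. The algorithm is analyzed here without this assumption. Suppose that $M\ge2$, that the measurements are generic and cover at least $2M+1$ frames, and that every state of the initial model is possible at every time. It is shown that the MDI measure then tends to its global infimum if and only if the smallest eigenvalue of some state covariance is unbounded. Compactness therefore holds only for runs which miss the infimum. For the same measurements, the infimum is approached geometrically from an open set of initial models. A bound on the rate of convergence of the measure is also proved for every run. When the AR coefficients are bounded, it gives the rate $O(1/n)$ and finitely many possible limit values, whatever the gains do. Examples show that this rate is exact, and that it can fail when the coefficients are unbounded.

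## 1. Introduction

Ephraim, Dembo and Rabiner [1], [2] generalized the Baum algorithm [3] to sources which are known only through second order measurements. Their algorithm alternates between two steps. It finds the probability distribution (PD) which agrees with the measurements and is closest to the current hidden Markov model (HMM), and it reestimates the model from that PD. The convexity conditions of Csiszár and Tusnády [4] do not hold for HMM's, and the result obtained in [1, Theorem 2] is local. It states that if the AR parameters remain in a compact set, then the accumulation points of the models are fixed points. It does not say when compactness holds, how fast the measure converges, or whether its limit is optimal.

General results on related algorithms do not answer these questions. Wu [5] also assumes compactness. The theory based on the Łojasiewicz inequality [6]-[8] gives convergence and rates for bounded iterates. Chen, Fan and So [9] extended it to boundary points of Bregman geometries, but their inequality fails for the logarithmic kernel [9, Example 2], which is the geometry of a vanishing gain. Kunstner, Kumar and Schmidt [10] bound the smallest of the first $n$ steps of the EM algorithm, rather than the distance of the objective from its limit. Balanov and Bendory [11] need no boundedness, but they treat population EM for univariate mixtures with known variance.

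We study the algorithm of [1], unchanged, with no compactness assumption. Two conditions appear in the results. The initial model is *full* if every state has positive probability at every time. The measurements are *generic* if there are at least $2M+1$ frames and one explicit Hankel determinant is nonzero.

For $M\ge 2$ the infimum of the MDI measure turns out to be zero. Our main result relates this infimum to divergence of the parameters. From a full initial model, a run in which the smallest eigenvalue of some state covariance is unbounded must drive the measure to zero. For generic measurements the converse also holds, and there is an open set of initial models from which the measure tends to zero geometrically. For such measurements, the theorem of [1] thus applies to no run which approaches the infimum. We also show that every run from a full initial model has accumulation points in an enlarged parameter set, and that they satisfy the fixed point equations in a limiting form.

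For every run, we bound the distance of the measure from its limit in terms of a condition number of the iterates. If the AR coefficients are bounded, the bound is $O(1/n)$ and the limit lies in a finite set which does not depend on the initial model. The gains may tend to zero or to infinity. One example has exact order $1/n$. A second has unbounded coefficients and exact order $n^{-1/2}$, and it too attains the general bound.

The rate proof adapts a known device, the expansion along an algebraic curve which yields gradient inequalities at infinity and finiteness of asymptotic critical values [12]-[14]. Here the curve itself serves as a competitor in the reestimation step. We do not claim that the whole sequence of models converges.

## 2. The descent algorithm

### 2.1 Problem formulation

Let $y_0,\dots,y_T\in R^N$, $T\ge1$, have zero mean, with coordinates numbered $0,\dots,N-1$. The covariance $R_t$ of $y_t$ is given on a symmetric band $B$ which contains the diagonal. **We assume throughout that each $R_t$ has a positive definite extension**, and we write $R_t$ for one such extension. Transposition is denoted by $\#$.

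A model $\lambda=(\pi,A,S)$ has initial probabilities $\pi_\beta$, transition probabilities $a_{\alpha\beta}$, and zero mean Gaussian outputs with covariances $S_\beta$, $\beta=1,\dots,M$, where

$$K_\beta\triangleq S_\beta^{-1}=\sigma_\beta^{-2}L_\beta^\#L_\beta .$$

Here $\sigma_\beta>0$ is the gain, and $L_\beta$ is the lower triangular Toeplitz matrix with first column $f_\beta=(1,f_\beta(1),\dots,f_\beta(r),0,\dots,0)^\#$, $0\le r<N$. Thus $S_\beta(0,0)=\sigma_\beta^2$. Since $\det L_\beta=1$, the coefficients $f_\beta$ are bounded if and only if the condition number $\operatorname{cond}S_\beta$ is bounded.

Let $p(x)$ be the probability of the state path $x=(x_0,\dots,x_T)$, and $p_t(\beta)$ the probability that $x_t=\beta$. The model is *full* if all $p_t(\beta)>0$. The measurements are *generic* if

$$T\ge 2M\quad\text{and}\quad \det\big[R_{i+j}(0,0)\big]_{i,j=0}^{M}\ne0. \tag{1}$$

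The MDI measure $\nu=\nu(\lambda)$ is the infimum of the discrimination information $D(Q\|P_\lambda)$ over all PD's $Q$ which agree with the measurements on $B$. The letters $c,C$ denote positive constants which may change from line to line.

### 2.2 The source PD

We recall the construction in [1, Theorem 1 and Corollary 1], which rests on [15]. Consider symmetric matrices $\Lambda_t$ which vanish outside $B$ and satisfy $K_\beta+\Lambda_t\succ0$ whenever $p_t(\beta)>0$. Put

$$Z=\sum_{x:\,p(x)>0}p(x)\prod_{t}\det{}^{-1/2}(I+S_{x_t}\Lambda_t),\qquad m=\sum_t\operatorname{tr}(R_t\Lambda_t).$$

The function $-\ln Z-m/2$ is strictly concave in $\Lambda$ and tends to $-\infty$ at the boundary of its domain. It also does so at infinity, since each $\Lambda_t$ is bounded below, so that $m$ grows linearly while $-\ln Z$ grows at most logarithmically. From now on $\Lambda,Z,m$ refer to the unique maximizer.

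The PD $Q_\lambda$ with density $Z^{-1}\exp(-\frac12\sum_ty_t^\#\Lambda_ty_t)$ relative to $P_\lambda$ then agrees with the measurements and attains $\nu$. Extend it to $(x,y)$ by the same density. The states form an inhomogeneous Markov chain with law $q$. Given the states, the outputs are independent and Gaussian with covariances $C_t(x_t)$, where

$$q(x)=Z^{-1}p(x)\prod_t\det{}^{-1/2}(I+S_{x_t}\Lambda_t),\qquad C_t(\beta)=(K_\beta+\Lambda_t)^{-1}. \tag{2}$$

Writing $D(C\|S)$ for the discrimination information between two zero mean Gaussian PD's, we have

$$\nu=-\ln Z-\frac m2=D(q\|p)+\sum_{t,\beta}q_t(\beta)\,D(C_t(\beta)\|S_\beta). \tag{3}$$

Here $q_t(\beta)$ and $q_t(\alpha,\beta)$ denote the laws of $x_t$ and of $(x_{t-1},x_t)$ under $q$. Define

$$\gamma_\beta=\sum_{t=0}^Tq_t(\beta),\qquad \gamma_{\alpha\beta}=\sum_{t=1}^Tq_t(\alpha,\beta),\qquad \gamma_{\alpha\cdot}=\sum_\beta\gamma_{\alpha\beta},$$

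$$W_t(\beta)=q_t(\beta)C_t(\beta),\qquad W_\beta=\sum_tW_t(\beta),\qquad h_\beta=\operatorname{tr}(K_\beta W_\beta),$$

with $W_t(\beta)=0$ when $p_t(\beta)=0$. Since $\sum_\beta W_t(\beta)=R_t$ on $B$, the matrices $W_t(\beta)$ are bounded uniformly over all models. Moreover,

$$m=\sum_\beta m_\beta,\qquad m_\beta\triangleq\sum_t\operatorname{tr}(\Lambda_tW_t(\beta))=N\gamma_\beta-h_\beta. \tag{4}$$

We shall repeatedly use two elementary inequalities,

$$u-1-\ln u\ge(\sqrt u-1)^2,\qquad D(q\|p)\ge\sum_x\big(\sqrt{q(x)}-\sqrt{p(x)}\big)^2. \tag{5}$$

The first lemma identifies the infimum of the measure. It also shows that for generic measurements a small value requires a rare state of large gain.

**Lemma 1:** (a) If $M\ge2$, then $\inf_\lambda\nu(\lambda)=0$.

(b) For generic measurements there are $c_0,C_0>0$ such that every model has $\nu>0$ and has a state $\beta$ with

$$\sigma_\beta^2\ge c_0/\nu,\qquad \gamma_\beta\le C_0\nu,\qquad W_\beta(0,0)\ge c_0 .$$

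*Proof:* (a) Fix $\omega>0$ with $R_t\succeq3\omega I$ for all $t$. Let $\lambda^\varepsilon$ be the following model with independent states. State $M$ has probability $\varepsilon$ and covariance $I/\varepsilon$. Each other state has probability $(1-\varepsilon)/(M-1)$ and covariance $\omega I$. Form a joint PD of $(x,y)$ by changing only the covariance of state $M$ at time $t$, to $(R_t-(1-\varepsilon)\omega I)/\varepsilon$. It agrees with the measurements, and so

$$\nu(\lambda^\varepsilon)\le\varepsilon\sum_tD\big(R_t-(1-\varepsilon)\omega I\,\|\,I\big)=O(\varepsilon). \tag{6}$$

(b) Write $w=W_t(\beta)(0,0)$. Discrimination information does not increase under marginalization, so (3) and (5) give

$$\big|\sqrt w/\sigma_\beta-\sqrt{q_t(\beta)}\big|\le\sqrt{2\nu},\qquad \big|\sqrt{q_t(\beta)}-\sqrt{p_t(\beta)}\big|\le\sqrt\nu . \tag{7}$$

For $0<\eta<1$ let $J=\{\beta:\nu\sigma_\beta^2\ge\eta\}$. If $\beta\notin J$, then (7) and the boundedness of $w$ give $w=p_t(\beta)\sigma_\beta^2+O(\sqrt\eta)$. Hence, uniformly over all models,

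$$R_t(0,0)=\sum_{\beta\notin J}p_t(\beta)\sigma_\beta^2+\sum_{\beta\in J}W_t(\beta)(0,0)+O(\sqrt\eta).$$

The first sum has the form $\pi A^tu$ with $u\in R^M$, so its Hankel matrix of order $M+1$ is singular. Sequences with this property form a closed set, and by (1) the sequence $R_t(0,0)$ is at a positive distance from that set. Fix $\eta$ small enough. Then some $\beta\in J$ has $W_\beta(0,0)\ge c$. In particular $\nu>0$ and $\sigma_\beta^2\ge\eta/\nu$. The first inequality in (7) now gives $q_t(\beta)\le C\nu$ for all $t$. □

### 2.3 Reestimation of the model

The new model $\lambda'$ maximizes, over all AR models $\tilde\lambda$, the auxiliary function

$$
\begin{aligned}
G_\lambda(\tilde\lambda)={}&\sum_\beta q_0(\beta)\ln\frac{\tilde\pi_\beta}{\pi_\beta}+\sum_{\alpha,\beta}\gamma_{\alpha\beta}\ln\frac{\tilde a_{\alpha\beta}}{a_{\alpha\beta}}\\
&+\frac12\sum_\beta\Big[\gamma_\beta\ln\frac{\det\tilde K_\beta}{\det K_\beta}-\operatorname{tr}\big((\tilde K_\beta-K_\beta)W_\beta\big)\Big].
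\end{aligned}\tag{8}
$$

Up to a constant, this is the function in [1, (20)]. Terms of zero weight are omitted. The maximizer is

$$\pi'_\beta=q_0(\beta),\qquad a'_{\alpha\beta}=\gamma_{\alpha\beta}/\gamma_{\alpha\cdot},\qquad S'_\beta=\Psi(W_\beta/\gamma_\beta),$$

with an arbitrary choice where a denominator vanishes. For $X\succ0$, the coefficients of the AR matrix $\Psi(X)$ minimize $\operatorname{tr}(LXL^\#)$, and its squared gain is this minimum divided by $N$. This is a nonsingular least squares problem, so $\Psi$ is real analytic. Also $\Psi(S)=S$ for every AR matrix $S$. The update preserves fullness, and it preserves strict positivity of $(\pi,A)$.

Let $\Delta=\Delta(\lambda)$ be the maximum of (8). The discrimination information between the joint PD's $Q_\lambda$ and $P_{\tilde\lambda}$ equals $\nu(\lambda)-G_\lambda(\tilde\lambda)$. Therefore

$$\nu(\tilde\lambda)\le\nu(\lambda)-G_\lambda(\tilde\lambda),\qquad 0\le\Delta\le\nu(\lambda)-\nu(\lambda'). \tag{9}$$

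**Lemma 2:** (a) Every model satisfies

$$\sum_\beta\big(\sqrt{q_0(\beta)}-\sqrt{\pi_\beta}\big)^2+\sum_{\alpha,\beta}\big(\sqrt{\gamma_{\alpha\beta}}-\sqrt{\gamma_{\alpha\cdot}a_{\alpha\beta}}\big)^2+\frac12\sum_\beta\big(\sqrt{h_\beta}-\sqrt{N\gamma_\beta}\big)^2\le\Delta. \tag{10}$$

(b) On a set of models where $\nu$ is bounded and $q_t(\beta)$ is bounded away from zero, $S_\beta$ is bounded, and $S'_\beta-S_\beta\to0$ as $\Delta\to0$.

(c) For every $b>0$ there is $\kappa(b)<\infty$ such that $W_\beta(0,0)\ge b$ implies

$$\operatorname{cond}S'_\beta\le\kappa(b),\qquad S'_\beta\succeq\frac{b}{N\kappa(b)\gamma_\beta}\,I .$$

*Proof:* (a) In (8) take $\tilde\pi=\pi'$, $\tilde A=A'$, and $\tilde S_\beta=u_\beta S_\beta$ with $u_\beta=h_\beta/(N\gamma_\beta)$ when $\gamma_\beta>0$. The covariance term of state $\beta$ becomes $\frac12N\gamma_\beta(u_\beta-1-\ln u_\beta)$. Now apply (5).

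(b) By (3), $D(C_t(\beta)\|S_\beta)$ is bounded, so the eigenvalues of $K_\beta C_t(\beta)$ are bounded away from zero. Hence $W_\beta\succeq cS_\beta$, and $S_\beta$ is bounded.

Write $K_\beta=\ell^\#\ell$ with $\ell=L_\beta/\sigma_\beta$. Such matrices $\ell$ form a convex set, on which the new factor $\ell'$ minimizes $\operatorname{tr}(\ell W_\beta\ell^\#)-2N\gamma_\beta\ln\ell(0,0)$. This is a quadratic form plus a convex function. Consequently

$$2\Delta\ge\operatorname{tr}\big((\ell-\ell')W_\beta(\ell-\ell')^\#\big)\ge c\,\|I-\ell'\ell^{-1}\|^2 .$$

Since $\ell^{-1}$ is bounded, the claim follows.

(c) Write $W_\beta$ as a sum of $N$ matrices $ww^\#$. One of the vectors has $w(0)^2\ge b/N$. Let $X$ be the lower triangular Toeplitz matrix with this first column. Its entries are bounded and $\det X=w(0)^N$, so $X^{-1}$ is bounded in terms of $b$. Since

$$|Xf'_\beta|^2=|L'_\beta w|^2\le\operatorname{tr}(L'_\beta W_\beta L_\beta'^\#)\le\operatorname{tr}W_\beta ,$$

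both $f'_\beta$ and $\operatorname{cond}S'_\beta$ are bounded in terms of $b$. Finally, $\|S'_\beta\|\ge\sigma_\beta'^2\ge W_\beta(0,0)/(N\gamma_\beta)$. □

By (3), (4), (9) and (10), on any set of models where $\nu$ is bounded we have

$$h_\beta\le C,\qquad |m|\le C\sqrt\Delta,\qquad C^{-1}\le Z\le C. \tag{11}$$

## 3. Convergence analysis

A *run* is a sequence $\lambda_{n+1}=\lambda_n'$, $n\ge0$. A subscript $n$ on $\nu$, $\Delta$, and on the quantities $\rho$, $\theta$ below, denotes the value at $\lambda_n$. By (9), $\nu_n$ decreases to a limit $\nu_\infty$, and $\Delta_n\to0$.

### 3.1 A lower bound on the decrease

Define the condition number

$$\rho(\lambda)\triangleq1+\sum_\beta\sum_{i,j}|K_\beta(i,j)\,W_\beta(i,j)| .$$

It satisfies

$$\rho\le1+N\sum_\beta\|K_\beta\|\operatorname{tr}W_\beta\le1+N\sum_\beta h_\beta\operatorname{cond}S_\beta . \tag{12}$$

Thus, by (11), $\rho_n$ is bounded whenever the AR coefficients are bounded, regardless of the gains.

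We call globally subanalytic sets and functions *definable*, and use the following published facts about them [16], [17].

- The class contains the semialgebraic sets and the restriction of $\ln$ to any compact subinterval of $(0,\infty)$. It is closed under first order definitions.
- A definable subset of the line is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- For small $s>0$, a definable function of $s$ either vanishes identically or equals $s^eu(s^{1/k})$. Here $e$ is rational, $k$ is a positive integer, and $u$ is analytic at $0$ with $u(0)\ne0$.

The multipliers $\Lambda$ are the unique solution of a system of algebraic equations and inequalities. Hence $\Lambda,Z,m,q,W$ and $\rho$ are semialgebraic functions of $\lambda$. By (3) and (11), each sublevel set of $\nu$ is definable, and so is the restriction of $\nu$ to it.

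Let $\delta(\lambda)$ be the supremum of $G_\lambda(\tilde\lambda)$ over the models $\tilde\lambda$ which satisfy two conditions: $(\tilde\pi,\tilde A)$ has the same zero entries as $(\pi,A)$, and each nonzero entry and each $\det K_\beta$ changes by a factor in $[\frac12,2]$. Only restricted logarithms then occur in (8). Thus $\delta$ is definable on the set of all models, and $0\le\delta\le\Delta$.

**Lemma 3:** (a) For every $v\ge0$ there are $\varepsilon,C>0$ such that

$$(\nu-v)^2\le C\rho\,\delta\le C\rho\,\Delta\qquad\text{whenever }|\nu-v|<\varepsilon. \tag{13}$$

(b) There is a finite set $V$ with the following property. If $v\notin V$, then $\rho\Delta$ is bounded away from zero over all models whose measure is close enough to $v$.

*Proof:* (a) Suppose the assertion is false. Then there is a definable curve of models $\lambda(s)$, $0<s<1$, along which

$$|\nu-v|<s,\qquad \rho\,\delta<s\,(\nu-v)^2. \tag{14}$$

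Let $\varphi(s)$ be an entry of $\pi$, $A$ or $K_\beta$, or one of the functions $\det K_\beta$ and $\nu-v$. Unless it vanishes identically near $0$, it has the form $s^eu(s^{1/k})$. In that case, uniformly for small $s$ and $|\tau|\le1$,

$$\varphi(s\exp\tau)=\varphi(s)\,\big[1+\tau\,d_\varphi(s)+O(\tau^2)\big],\qquad d_\varphi(s)\to e\ \text{ as }s\to0. \tag{15}$$

Fix a small $s$, and put $\lambda=\lambda(s)$ and $\lambda^{(\tau)}=\lambda(s\exp\tau)$. By (15) there is $\tau_0>0$, independent of $s$, such that $\lambda^{(\tau)}$ is admissible in the definition of $\delta(\lambda)$ for $|\tau|\le\tau_0$.

Substitute (15) into (8). The logarithms have bounded weights and contribute a remainder $O(\tau^2)$. The traces contribute a remainder $O(\tau^2\sum|K_\beta(i,j)W_\beta(i,j)|)$. Hence, for some number $g=g(s)$,

$$G_\lambda(\lambda^{(\tau)})=g\tau+O(\rho\tau^2),\qquad|\tau|\le\tau_0 .$$

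The first inequality in (9), with $\tilde\lambda=\lambda^{(\tau)}$, holds for both signs of $\tau$ and is an equality at $\tau=0$. Its two sides therefore have the same derivative there, which gives

$$g=-(\nu-v)\,d_{\nu-v}(s).$$

By (14), $\nu-v$ is nonzero and its exponent $e$ is positive. Thus $|g|\ge c|\nu-v|$, and $g\to0$ as $s\to0$. Take $\tau=c_1g/\rho$ with a small constant $c_1$. We obtain $\delta\ge cg^2/\rho\ge c(\nu-v)^2/\rho$, which contradicts (14) for small $s$.

(b) Let $V$ be the set of $v$ for which some sequence of models has $Z\to\exp(-v)$, $m\to0$ and $\rho\delta\to0$. Along such a sequence $\nu\to v$. By (a), every $v\ge0$ has a punctured neighborhood which contains no point of $V$. The set $\{\exp(-v):v\in V\}$ is definable and contains no interval, so it is finite.

If a sequence of models has $\nu\to v$ and $\rho\Delta\to0$, then $m\to0$ by (11), and so $v\in V$. □

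### 3.2 States of unbounded covariance

Let $\theta(\lambda)$ be the maximum over $\beta$ of the smallest eigenvalue of $S_\beta$. In a full model $K_\beta+\Lambda_t\succ0$ for all $t$ and $\beta$, and hence $\Lambda_t+\theta^{-1}I\succeq0$. Summing the nonnegative numbers $\operatorname{tr}\big(R_t(\Lambda_t+\theta^{-1}I)\big)$ over $t$ gives

$$\|\Lambda_t\|\le C\,(\theta^{-1}+|m|). \tag{16}$$

The multipliers therefore tend to zero along any subsequence of a run on which $\theta\to\infty$. This alone does not make $\nu$ small, since the model might still give appreciable probability to paths which $Q_\lambda$ avoids. The next lemma shows that this is incompatible with the reestimation formulas.

**Lemma 4:** Let $p$ be the path law of a homogeneous Markov chain $(\pi,A)$, and let $U$ be a set of states. Suppose that the path stays in $U$ at all times $0,\dots,T$ with probability $z>0$, and let $q$ be $p$ conditioned on this event. If

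$$q_0(\beta)=\pi_\beta,\qquad \gamma_{\alpha\beta}=\gamma_{\alpha\cdot}\,a_{\alpha\beta}\qquad\text{for all }\alpha,\beta, \tag{17}$$

then $z=1$.

*Proof:* Let $F_t(\alpha)$ be the probability that $x_0,\dots,x_t\in U$ and $x_t=\alpha$. Let $H_t(\alpha)$ be the probability that the chain, started in $\alpha$ at time $t$, is in $U$ at all times $t,\dots,T$. By homogeneity, $H_t(\alpha)$ is nondecreasing in $t$. We have $z\,q_t(\alpha,\beta)=F_{t-1}(\alpha)a_{\alpha\beta}H_t(\beta)$. Thus (17) gives $H_0(\alpha)=z$ whenever $\pi_\alpha>0$, and

$$\sum_{j=1}^TF_{j-1}(\alpha)H_j(\beta)=z\,\gamma_{\alpha\cdot}\qquad\text{whenever }a_{\alpha\beta}>0. \tag{18}$$

Suppose $z<1$. Then there are pairs $(t,\alpha)$ with $F_t(\alpha)>0$ and $0<H_t(\alpha)<1$, for instance with $t=0$. Choose such a pair with $t$ maximal. Clearly $t<T$.

Every $\beta$ with $a_{\alpha\beta}>0$ has $H_{t+1}(\beta)\in\{0,1\}$. Indeed, this value is $0$ if $\beta\notin U$, and otherwise $F_{t+1}(\beta)>0$, so that maximality applies. Both values occur, because $H_t(\alpha)$ is their weighted average. Say $H_{t+1}(\beta_0)=0$ and $H_{t+1}(\beta_1)=1$.

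By monotonicity, $H_j(\beta_0)=0$ for $j\le t+1$ and $H_j(\beta_1)=1$ for $j\ge t+1$. Hence $H_j(\beta_1)\ge H_j(\beta_0)$ for all $j$, with strict inequality at $j=t+1$. Since $F_t(\alpha)>0$, the left side of (18) is strictly larger for $\beta_1$ than for $\beta_0$. This is a contradiction. □

### 3.3 The convergence theorem

Without compactness, a limiting covariance may be singular or infinite. We therefore write the fixed point equations with their denominators cleared. Consider a collection $(\pi,A,S,\Lambda,Z,q,W)$ in which each $S_\beta$ is either positive semidefinite or the symbol $\infty$. We call it a *generalized fixed point* if the following conditions hold.

(F1) $\sum_\beta W_t(\beta)=R_t$ on $B$, and (17) holds.

(F2) $(I+S_\beta\Lambda_t)W_t(\beta)=q_t(\beta)S_\beta$ for every state with finite $S_\beta$, and $p(x)=Zq(x)\prod_t\det^{1/2}(I+S_{x_t}\Lambda_t)$ for every path which uses only such states.

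(F3) If $\gamma_\beta>0$, then $S_\beta$ is finite and $(W_\beta/\gamma_\beta,S_\beta)$ lies in the closure of the graph of $\Psi$.

**Theorem 1:** Let each $R_t$ have a positive definite extension. There is a finite set $V$, depending only on the measurements, $M$ and $r$, such that every run has the following properties.

(i) For some constant $C$ depending on the run, and for all $n\ge1$,

$$\nu_n-\nu_\infty\le C\Big(\sum_{k<n}\rho_k^{-1}\Big)^{-1}. \tag{19}$$

If $\sum_k\rho_k^{-1}=\infty$, then $\nu_\infty\in V$.

(ii) If $\lambda_0$ is full and $\theta_n$ is unbounded, then $\nu_\infty=0$.

(iii) If the measurements are generic, then $\theta_{n+1}\ge c/\nu_n$ for all $n$. Hence, for generic measurements and a full $\lambda_0$,

$$\nu_\infty=0\iff\sup_n\theta_n=\infty\iff\theta_n\to\infty .$$

(iv) Let $\lambda_0$ be full. Every subsequence has a further subsequence along which $\pi,A,\Lambda,Z,q,W$ converge, and each $S_\beta$ converges or tends to infinity in norm. Every such limit is a generalized fixed point with $-\ln Z=\nu_\infty$. If the limiting model $\lambda^*$ is full and has finite, positive definite covariances, then it is an ordinary fixed point and $\nu(\lambda^*)=\nu_\infty$.

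*Proof:* (i) Put $e_n=\nu_n-\nu_\infty$. We may assume that $e_n>0$ for all $n$. By (9) and Lemma 3(a) with $v=\nu_\infty$, we have $e_n-e_{n+1}\ge ce_n^2/\rho_n$ for large $n$. Therefore

$$\frac1{e_{n+1}}-\frac1{e_n}\ge\frac{e_n-e_{n+1}}{e_n^2}\ge\frac c{\rho_n}.$$

Summation gives (19), the finitely many initial terms being absorbed in $C$. If $\nu_\infty\notin V$, then Lemma 3(b) gives $\Delta_n\ge c/\rho_n$ for large $n$. Since $\sum\Delta_n\le\nu_0$, the series $\sum\rho_n^{-1}$ then converges.

(ii) Choose a subsequence along which $\theta_n\to\infty$, $(\pi,A)$ converges, and each $S_\beta$ is either bounded or tends to infinity in norm. Let $U$ be the set of states of the first kind.

By (3) and (11), $m\to0$ and $Z\to z\triangleq\exp(-\nu_\infty)$. By (16), $\Lambda_t\to0$. It follows from (2) that $q(x)-p(x)/z\to0$ for every path which stays in $U$. For $\beta\notin U$, Lemma 2(b) shows that $q_t(\beta)\to0$ for every $t$.

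Thus $q$ converges to the limiting chain conditioned to stay in $U$, and $z$ is the probability of this event. Since $\Delta_n\to0$, (10) shows that the limit satisfies (17). Lemma 4 gives $z=1$, that is, $\nu_\infty=0$.

(iii) Apply Lemma 2(c), with $b=c_0$, to the state supplied by Lemma 1(b). This gives $\theta_{n+1}\ge c/\nu_n$. The equivalences follow from this bound and (ii).

(iv) In every model some state has $W_\beta(0,0)\ge R_0(0,0)/M$, and $\gamma_\beta\le T+1$. By Lemma 2(c), $\theta_n\ge c$ for $n\ge1$. The multipliers are then bounded, by (11) and (16). The quantities $\pi,A,q,W$ are always bounded, and $Z\to\exp(-\nu_\infty)$. This gives the required subsequences.

In the limit, (F1) follows from the measurement constraints and (10), (F2) follows from (2), and (F3) follows from Lemma 2(b).

Finally, let $\lambda^*$ be full with positive definite covariances. Each pair $(t,\beta)$ lies on a path with $p(x)>0$. By (F2), $q_t(\beta)>0$, and the positive semidefinite matrix $K_\beta+\Lambda_t$ is nonsingular. Conditions (F1) and (F2) then say that $\Lambda$ is the multiplier of $\lambda^*$, and that $q$ and $W$ are the statistics of $Q_{\lambda^*}$. By (17), (F3) and the continuity of $\Psi$, reestimation returns $\lambda^*$. By (3), $\nu(\lambda^*)=\nu_\infty$. □

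**Corollary 1:** Suppose that the AR coefficients of a run are bounded, with no condition on the gains. Then $\nu_\infty\in V$ and $\nu_n-\nu_\infty=O(1/n)$. If $\lambda_0$ is full, then either $\nu_\infty=0$ or the gains are bounded as well. If, in addition, the measurements are generic, exactly one of these alternatives holds.

*Proof:* By (12), $\rho_n$ is bounded. Since $\operatorname{cond}S_\beta$ is bounded, $\theta_n$ is comparable with the largest squared gain. Apply Theorem 1. □

The proof of part (i) uses only that the allowed covariances form a semialgebraic cone which is closed among the positive definite matrices. It therefore also applies when (8) is maximized over AR models whose poles lie in the closed unit disk, or over diagonal covariances. In the first case the coefficients are bounded, and in the second $\rho=1+\sum h_\beta$. In both cases the rate $O(1/n)$ and the finiteness of the set of limit values hold for all runs.

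Two limitations should be noted. For the unconstrained AR update we have not proved that $\sum\rho_n^{-1}$ always diverges, and (19) is informative only when it does. Also, at a limit which is not full, part (iv) asserts only (F1)-(F3), and not the equality $\nu(\lambda^*)=\nu_\infty$.

## 4. Runs which leave every compact set

### 4.1 Geometric convergence to the global infimum

We now show that the alternative $\nu_\infty=0$ occurs on an open set.

**Theorem 2:** Let $M\ge2$ and let the measurements be generic. There are $c\in(0,1)$ and a nonempty open set of initial models from which

$$0<\nu_n\le(1-c)^n\nu_0\qquad\text{for all }n.$$

Along these runs the AR coefficients are bounded, and one gain grows at least geometrically.

*Proof:* Take $\omega$ and $c_0$ from Lemma 1 and its proof, and let $\kappa_0=\max(2,\kappa(c_0))$. Let $\mathcal O$ be the set of models with strictly positive $(\pi,A)$ which satisfy $\nu\le\eta$, $\operatorname{cond}S_M\le\kappa_0$, and

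$$\|S_\beta-\omega I\|\le\frac\omega2,\qquad \pi_\beta\ge\frac1{2M},\qquad a_{\alpha\beta}\ge\frac1{2M}\qquad(\alpha,\beta<M). \tag{20}$$

The number $\eta>0$ will be taken small. All $O(\cdot)$ terms are uniform on $\mathcal O$.

*The multipliers.* For small $\eta$, the state supplied by Lemma 1(b) must be $M$. Hence $K_M$, $h_M$ and $\gamma_M$ are $O(\nu)$, and Lemma 2(c) gives $\operatorname{cond}S'_M\le\kappa_0$.

Since $\Lambda_t\succeq-K_M$, we have $C_t(\beta)\preceq2\omega I$ for $\beta<M$. The matrix $X_t=R_t-\sum_{\beta<M}W_t(\beta)$ therefore satisfies $X_t\succeq\omega I$. It agrees with $W_t(M)$ on $B$, so

$$\operatorname{tr}(\Lambda_tX_t)=\operatorname{tr}(\Lambda_tW_t(M))\le Nq_t(M).$$

It follows that

$$0\le\omega\operatorname{tr}(\Lambda_t+K_M)\le\operatorname{tr}\big((\Lambda_t+K_M)X_t\big)\le C\nu .$$

Thus $\Lambda_t=O(\nu)$, and by (3), $Z=1+O(\nu)$.

*The movement of the other states.* Let $E$ be the set of paths which visit $M$. Outside $E$, (2) gives $q(x)=p(x)(1+O(\nu))$. Since $q(E)\le\gamma_M=O(\nu)$, we obtain $p(E)=O(\nu)$ and $\sum_x|q(x)-p(x)|=O(\nu)$.

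By (20), each state $\alpha<M$ then has probability at least $c$ at each time, under both $p$ and $q$. Also $C_t(\beta)=S_\beta+O(\nu)$ for $\beta<M$. The map $\Psi$ is smooth and fixes AR matrices. Hence

$$S'_\beta-S_\beta,\quad\pi'_\beta-\pi_\beta,\quad a'_{\alpha\beta}-a_{\alpha\beta}\quad\text{are }O(\nu)\qquad(\alpha,\beta<M). \tag{21}$$

*The decrease.* Sum the identity $p(x)=Zq(x)\prod_t\det^{1/2}(I+S_{x_t}\Lambda_t)$ over $x\notin E$, and expand the determinants. By (4),

$$1-p(E)=Z\Big[1-q(E)+\tfrac12(m-m_M)+O(\nu^2)\Big].$$

Taking logarithms and using (3), we find

$$\nu=p(E)-q(E)-\tfrac12m_M+O(\nu^2). \tag{22}$$

Both $p$ and $q$ are Markov. Under each, the probability of starting in $M$, and each transition probability from a state $\alpha<M$ to $M$, is $O(\nu)$. The probability of $E$ thus equals the expected number of entries into $M$, up to $O(\nu^2)$. Since $\sum_{t<T}p_t(\alpha)=\gamma_{\alpha\cdot}+O(\nu)$, (22) becomes

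$$\nu=[\pi_M-q_0(M)]+\sum_{\alpha<M}[\gamma_{\alpha\cdot}a_{\alpha M}-\gamma_{\alpha M}]+\tfrac12[h_M-N\gamma_M]+O(\nu^2).$$

Each bracket is the difference of two nonnegative numbers of size $O(\nu)$. By (10), their square roots differ by at most $\sqrt{2\Delta}$. Hence $\nu\le C\sqrt{\nu\Delta}+C\nu^2$. For small $\eta$ this gives $\Delta\ge c\nu$, and by (9), $\nu(\lambda')\le(1-c)\nu(\lambda)$.

*Invariance.* Consider the model $\lambda^\varepsilon$ of Lemma 1(a). It satisfies (20) with a margin which does not shrink as $\varepsilon\to0$. The discrimination information between the joint PD used in (6) and $P_\lambda$ is continuous in $\lambda$ near $\lambda^\varepsilon$. Hence $\lambda^\varepsilon$ has an open neighborhood in $\mathcal O$ on which $\nu\le C\varepsilon$ and half of the margin remains.

Start a run in this neighborhood. As long as it stays in $\mathcal O$, the measure decreases geometrically, and the total movement in (21) is $O(\sum\nu_n)=O(\varepsilon)$. For small $\varepsilon$, induction shows that the run never leaves $\mathcal O$. The coefficients are bounded on $\mathcal O$, and $\sigma_M^2\ge c_0/\nu_n$. □

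### 4.2 Exactness of the rate

We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded above and below by positive constants.

**Theorem 3:** There are measurements and full two state initial models with each of the following behaviors.

(a) $N=1$, $r=0$, one gain tends to zero, and $\nu_n-\nu_\infty\asymp1/n$.

(b) $N=2$, $r=1$, one AR coefficient is unbounded, $\rho_n\asymp n^{1/2}$, and $\nu_n-\nu_\infty\asymp n^{-1/2}$.

In both cases the two sides of (19) have the same order.

*Proof:* Take $T=3$, $\pi=(\frac12,\frac12)$, $a_{12}=a_{21}=1$, $R_0=R_1$ and $R_2=R_3$. If $\Lambda_0=\Lambda_1$ and $\Lambda_2=\Lambda_3$, then the two possible paths have equal weights in (2), and $q=p$. By uniqueness, admissible matrices of this form are the multipliers as soon as

$$C_t(1)+C_t(2)=2R_t\quad\text{on }B. \tag{23}$$

The update then leaves $(\pi,A)$ unchanged and gives $S'_\beta=\Psi(\langle C_t(\beta)\rangle)$, where $\langle\cdot\rangle$ denotes the average over $t$.

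(a) Let $(R_0,\dots,R_3)=(1,1,3,3)$, $S_1=s\in(0,2)$ and $S_2=4-s$. Define $k>0$ by $1/k=1/S_1-1/S_2$. Since $1/C_t(1)-1/C_t(2)=1/k$, equation (23) is solved by

$$C_t(1)=R_t+k-\sqrt{R_t^2+k^2}\in(0,R_t).$$

The same calculation gives $s=2+k-\sqrt{4+k^2}$. Therefore $S'_1+S'_2=4$, and

$$s-s'=\tfrac12\big(\sqrt{1+k^2}+\sqrt{9+k^2}\big)-\sqrt{4+k^2}.$$

This decrement is continuous in $s$, and it is positive by strict convexity. Hence $s_n\downarrow0$. Expansion gives $s'=s-s^2/12+O(s^3)$, so $s_n\sim12/n$.

Here $\gamma_1=2$ and $h_1=2s'/s$. By (10),

$$\Delta_n\ge\big(\sqrt{s_{n+1}/s_n}-1\big)^2\sim\frac1{4n^2}.$$

Thus $\nu_n-\nu_\infty\ge c/n$. The upper bound follows from Corollary 1.

(b) Let $B$ be the diagonal. Let $R_t(0,0)$ take the values $1,1,3,3$, and let $R_t(1,1)=4$. Consider the models

$$S_1=YY^\#,\qquad Y=\sqrt w\begin{pmatrix}\sqrt\xi&0\\1&\sqrt\xi\end{pmatrix},\qquad S_2=zI.$$

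Thus $\sigma_1^2=w\xi$ and $f_1(1)=-\xi^{-1/2}$. Write $\Lambda_t=\operatorname{diag}(u,v)$, suppressing the index $t$. Then

$$Y^\#\Lambda_tY=w\begin{pmatrix}u\xi+v&v\sqrt\xi\\v\sqrt\xi&v\xi\end{pmatrix},$$

$$d\triangleq\det(I+S_1\Lambda_t)=1+w(u\xi+v+v\xi)+w^2uv\xi^2 .$$

Equations (23) read

$$\frac{w\xi(1+w\xi v)}d+\frac z{1+zu}=2R_t(0,0),\qquad \frac{w(1+\xi+w\xi^2u)}d+\frac z{1+zv}=8. \tag{24}$$

At $(\xi,w,z)=(0,4,4)$ they are solved by $v=0$ and by $u=\frac14$ or $u=-\frac1{12}$, according as $R_t(0,0)$ is $1$ or $3$. Hence $\langle u\rangle=\frac1{12}$ there. The Jacobian in $(u,v)$ is diagonal and nonsingular. Thus $u$ and $v$ are analytic in $(\xi,w,z)$ near this point, and they are admissible for $\xi>0$.

Put $U=\langle(I+Y^\#\Lambda_tY)^{-1}\rangle$, so that $\langle C_t(1)\rangle=YUY^\#$ and $U_{01}=-w\sqrt\xi\,\langle v/d\rangle$. The least squares problem which defines $\Psi$ gives

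$$\xi'=\xi\Big(1-\frac{w\xi\langle v/d\rangle}{U_{00}}\Big)^{-2},\qquad \frac{w'\xi'}{w\xi}=\frac12\Big(U_{00}+U_{11}-\frac{U_{01}^2}{U_{00}}\Big), \tag{25}$$

and $S'_2=z'I$ with

$$z'=\frac12\Big\langle\frac z{1+zu}+\frac z{1+zv}\Big\rangle .$$

The map $(\xi,w,z)\mapsto(\xi',w',z')$ extends analytically across $\xi=0$ and fixes $(0,4,4)$. Its Jacobian there has first row $(1,0,0)$. By (24), $\partial v/\partial w=\partial v/\partial z=1/32$ at this point, so the block in $(w,z)$ is

$$\begin{pmatrix}3/4&-1/4\\-1/4&1/4\end{pmatrix},$$

with eigenvalues $(2\pm\sqrt2)/4\in(0,1)$. The center manifold theorem for maps [18] now provides a locally invariant $C^2$ curve through the fixed point, tangent to the eigenvector of eigenvalue $1$. This curve is a graph over $\xi$.

On the curve $v=O(\xi)$. The first equation in (25) gives

$$\xi'=\xi+2w\xi^2\langle v\rangle+O(\xi^4)=\xi+O(\xi^3).$$

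By invariance, $w'-w=O(\xi^3)$. The left side of the second equation in (25) is thus $1+O(\xi^2)$, while its right side is $1-\frac w2\langle u\xi+v\rangle+O(\xi^2)$. Hence $\langle v\rangle=-\xi/12+O(\xi^2)$, and

$$\xi'=\xi-\tfrac23\xi^3+O(\xi^4).$$

A run started on the curve with small $\xi>0$ therefore stays on it, and $\xi_n\sim(4n/3)^{-1/2}$.

By (3),

$$\nu=\big\langle\ln d+\ln(1+zu)+\ln(1+zv)-2R_t(0,0)u-8v\big\rangle .$$

By (24) this expression is stationary in the multipliers. Its gradient in $(\xi,w,z)$ at the fixed point is therefore

$$\big(4\langle u\rangle,\ 0,\ \langle u/(1+4u)\rangle\big)=\big(\tfrac13,0,0\big).$$

Consequently $\nu_n-\nu_\infty\sim\xi_n/3$. Finally, each of the four products $|K_1(i,j)W_1(i,j)|$ is asymptotic to $2/\xi$, and the contribution of state $2$ to $\rho$ is bounded. Thus $\rho_n\sim8/\xi_n\asymp n^{1/2}$. □
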